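\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A Short Proof of Consistency for the Weibull Shape Estimator Under Progressive Hybrid Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} This paper concerns the maximum likelihood (ML) estimator of the Weibull shape parameter under Progressive Hybrid Censoring (PHC) and Adaptive Progressive Hybrid Censoring (APHC). \citet{konar} state its consistency in three theorems, each with its own conditions on the removals. We obtain all three from one elementary argument, in which the scale parameter is integrated out and the resulting likelihood is compared at two values of the shape. The only assumption is that the number of observed failures tends to infinity, and the proof gives an exponential error bound that is the same for every censoring plan. We then derive the accompanying normal limit, with a correction to its variance, and the consistency of the estimated scale parameter and stress coefficients.

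\section{Introduction and Background}\label{sec1}

In an accelerated life test, units are run at high stress and a lifetime distribution is fitted at each stress level. The fitted parameters are then extrapolated to ordinary operating conditions. Such tests are often progressively censored, meaning that some working units are withdrawn whenever a failure is seen. The observed failure times are then dependent, and their distribution changes with the withdrawal plan. This is the main obstacle to a large-sample analysis.

ML estimation from censored Weibull data has a long history. \citet{cohen} derived the likelihood equations for complete, singly censored and progressively censored samples. \citet{bk} gave a simple argument for the existence and uniqueness of the estimates. \citet{borgan} developed ML asymptotics for parametric counting process models by martingale methods. \citet{lb} established consistency and asymptotic normality under progressive Type-II censoring, using the missing information principle and the work of \citet{hoadley} on non-identically distributed variables. \citet{kj} introduced PHC, and \citet{ng} introduced APHC. \citet{konar} studied the Weibull model under these two schemes. Their main result is the consistency of the shape estimator (their Theorem 1, with Theorems 3 and 4 for the remaining cases). In each case they propose a population limit of the score, locate its zero through moment calculations, and appeal to a uniform law of large numbers for a weighted triangular array.

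The proof given here does not look for a limit of the score. It uses a gamma integral, the tangent-line inequality for a concave function, Tonelli's theorem and the distribution of the first failure. These devices have precedents. \citet{barlev} derived profile and marginal likelihoods for the Weibull shape under Type-II censoring. Concavity is a standard route to exponential bounds for ML estimators \citep[Section 6.1]{pinelis}, and bounding a probability through a pointwise bound on a likelihood ratio is also standard \citep{chen}. Mixing likelihoods over an infinite measure, with a truncation at an initial stage to keep the mass finite, goes back to \citet{robbins} and \citet{lai}; see \citet{wr} for a general treatment. We have not seen these ideas combined for the present problem. Our contributions are the following.
\begin{enumerate}
\item We prove Theorems 1, 3 and 4 of \citet{konar} together, without their conditions on the censoring weights and without any limit theorem.
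\item We prove the normal limit in their Theorem 2, and show that the factor $\rho=\lim m/n$ in the stated variance must be replaced by $1/\rho$.
\item We deduce consistency of the estimated scale parameter and stress coefficients when a non-vanishing fraction of the units is seen to fail.
\end{enumerate}

Section \ref{sec2} puts the two schemes in a common notation. Section \ref{sec3} derives the likelihood and treats the shape parameter; the main proof is in Subsection \ref{sec32}. Section \ref{sec4} treats the scale parameter and the stress coefficients, and Section \ref{sec5} concludes.

\section{The Censored Weibull Model}\label{sec2}

At a fixed stress level, let the lifetimes $X_1,\dots,X_n$ be independent with
\[
\PP_{\alpha,\theta}(X_l>x)=e^{-\theta x^{\alpha}},\qquad x>0,
\]
where $\alpha>0$ is the shape, $\lambda>0$ is the scale and $\theta=\lambda^{-\alpha}$. The true values are $\alpha_0,\lambda_0,\theta_0$, and $\PP=\PP_{\alpha_0,\theta_0}$.

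By a \emph{censoring plan} we mean the following. At the $i$th observed failure time $x_i$, we withdraw $r_i$ randomly chosen survivors, where $r_i$ is a given measurable function of $x_1,\dots,x_i$. The test stops when no unit remains, or at a fixed deadline $\tau\in(0,\infty]$ if that comes first. The record of the test is $x_1<\dots<x_D$, where $D$ is the number of observed failures. The number of units on test while the $i$th failure is awaited is $n_i=n-\sum_{l<i}(1+r_l)$.

Both schemes below are specified by a time $T$ and nonnegative integers $R_1,\dots,R_m$ with $m+\sum_iR_i=n$. All of these may depend on $n$.

\subsection{The PHC Scheme}

Here $r_i=R_i$ and $\tau=T$. Either $D=m$ (Case I), or the deadline arrives after $D=j<m$ failures (Case II). Taking $T=\infty$ gives the full progressively censored sample $x_1<\dots<x_m$, for which Theorems 1 and 2 of \citet{konar} are stated.

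\subsection{The APHC Scheme}

Here $\tau=\infty$, $r_i=R_i\mathbf 1\{x_i<T\}$ for $i<m$, and $r_m=n_m-1$. Thus $D=m$, whether the last failure comes before $T$ (Case I) or after it (Case II).

\section{ML Estimation of the Shape Parameter}\label{sec3}

\subsection{The Likelihood Under PHC and APHC}\label{sec31}

Put $x_0=0$. Given $x_1,\dots,x_{i-1}$, the $n_i$ units on test have independent lifetimes conditioned to exceed $x_{i-1}$. They all survive to a later time $x$ with probability $\exp\{-n_i\theta(x^\alpha-x_{i-1}^\alpha)\}$. Multiply the resulting conditional densities of $x_1,\dots,x_D$ and the probability of no further failure before $\tau$. This gives the density of a record with $D\ge1$:
\begin{equation}\label{density}
p_{\alpha,\theta}=K(\alpha\theta)^D\Big(\prod_{i=1}^Dx_i^{\alpha-1}\Big)e^{-\theta S(\alpha)},
\qquad
S(\alpha)=\sum_{i=1}^D(1+r_i)x_i^\alpha+n_{D+1}\tau^\alpha .
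\end{equation}
Here $K=n_1\cdots n_D$, and the last term of $S$ is absent when $n_{D+1}=0$. Equivalently, $S(\alpha)=\sum_{l=1}^nt_l^\alpha$, where $t_l\le X_l$ is the time at which unit $l$ leaves the test. Neither $K$ nor the set of possible records depends on the parameters. An integral $\int\cdot\,d\mathbf x$ over records means the sum over $d\geq1$ of the Lebesgue integrals over the records of length $d$.

For fixed $\alpha$, \eqref{density} is largest at $\theta=D/S(\alpha)$. Substituting this value leads to the estimating equation
\begin{equation}\label{score}
f(\alpha):=\frac D\alpha+\sum_{i=1}^D\log x_i-D\,\frac{S'(\alpha)}{S(\alpha)}=0 .
\end{equation}
In the four cases of Section \ref{sec2}, this is equation (6), (8), (10) or (12) of \citet{konar}.

The Cauchy--Schwarz inequality gives $(S')^2\le SS''$, so $\log S$ is convex and $f$ is strictly decreasing. When $D\ge2$, its limits are $f(0+)=\infty$ and $f(\infty)=\sum_i\log(x_i/\max_lt_l)<0$. Hence \eqref{score} has exactly one root $\hat\alpha$ \citep[cf.][]{bk}, and the scale estimator is $\hat\lambda=(S(\hat\alpha)/D)^{1/\hat\alpha}$. When $D\le1$, the estimators may be defined arbitrarily.

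\subsection{Consistency of $\hat\alpha$ Under PHC and APHC, Cases I and II}\label{sec32}

For $a>0$ with $a\ne\alpha_0$, write
\[
B_a=\begin{cases}\{\hat\alpha\ge a\},&a>\alpha_0,\\ \{\hat\alpha\le a\},&a<\alpha_0,\end{cases}
\qquad
\kappa=\frac{\alpha_0}{a}-1-\log\frac{\alpha_0}{a}>0 .
\]

\begin{theorem}[Consistency]\label{main}
For every $n$, every censoring plan and every $k\ge\max(2,1/\kappa)$,
\begin{equation}\label{bound}
\PP(B_a,\ D\ge k)\le2\Big(1+\frac{a\kappa}{\alpha_0}\,k^2\Big)e^{-k\kappa}.
\end{equation}
Consequently, $\hat\alpha\xrightarrow{p}\alpha_0$ along any sequence of plans for which $D\xrightarrow{p}\infty$.
\end{theorem}

\begin{proof}
Integrate the scale out of \eqref{density}:
\[
q(\alpha):=\int_0^\infty p_{\alpha,\theta}\,\frac{d\theta}{\theta}
=K\,(D-1)!\;\frac{\alpha^D\prod_ix_i^{\alpha-1}}{S(\alpha)^D}.
\]
With $y=\theta_0S(\alpha_0)$, the inequality $y^D/D!\le e^y$ gives
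\begin{equation}\label{one}
p_{\alpha_0,\theta_0}=\frac{y^De^{-y}}{(D-1)!}\,q(\alpha_0)\le D\,q(\alpha_0).
\end{equation}

Since $\log S$ is convex, $\log q(\alpha)-D\log\alpha$ is concave. It lies below its tangent at $a$, whose slope is $f(a)-D/a$. Evaluating at $\alpha_0$,
\[
\log\frac{q(\alpha_0)}{q(a)}
\le D\log\frac{\alpha_0}{a}+(\alpha_0-a)\Big(f(a)-\frac Da\Big)
=-D\kappa+(\alpha_0-a)f(a).
\]
On $B_a\cap\{D\ge k\}$ we have $(\alpha_0-a)f(a)\le0$, because $f$ decreases and vanishes at $\hat\alpha$. Combine this with \eqref{one} and the fact that $te^{-t\kappa}$ decreases for $t\ge1/\kappa$:
\begin{equation}\label{two}
p_{\alpha_0,\theta_0}\le ke^{-k\kappa}\,q(a)\qquad\text{on }B_a\cap\{D\ge k\}.
\end{equation}

To integrate \eqref{two}, we confine the first failure to an interval $(u,v]$ with $0<u<v<\infty$. No unit is withdrawn before that failure, so $x_1=M:=\min_lX_l$ whenever $D\ge1$. By Tonelli's theorem,
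\begin{equation}\label{three}
\int_{\{u<x_1\le v\}}q(a)\,d\mathbf x
\le\int_0^\infty\PP_{a,\theta}(u<M\le v)\,\frac{d\theta}{\theta}
=\int_0^\infty\!\!\int_{nu^a}^{nv^a}e^{-\theta s}\,ds\,d\theta
=a\log\frac vu .
\end{equation}
Choose $u$ and $v$ so that $n\theta_0u^{\alpha_0}=e^{-k\kappa}$ and $n\theta_0v^{\alpha_0}=e^{k\kappa}$. Then $\log(v/u)=2k\kappa/\alpha_0$. Also $\PP(M\notin(u,v])\le2e^{-k\kappa}$, since $n\theta_0M^{\alpha_0}$ is standard exponential. Now \eqref{two} and \eqref{three} give
\[
\PP(B_a,\ D\ge k)\le2e^{-k\kappa}+ke^{-k\kappa}\cdot\frac{2ak\kappa}{\alpha_0},
\]
which is \eqref{bound}.

Finally, $\PP(B_a)\le\PP(D<k)+\PP(B_a,\ D\ge k)$. If $D\xrightarrow{p}\infty$, letting first $n\to\infty$ and then $k\to\infty$ shows that $\PP(B_a)\to0$. Take $a=\alpha_0\pm\varepsilon$ with $0<\varepsilon<\alpha_0$.
\end{proof}

\begin{remark}
Theorem \ref{main} contains the three consistency theorems of \citet{konar}. In their Theorem 1 (Case I) and Theorem 4 (APHC), $D=m\to\infty$ by assumption. In their Theorem 3 (PHC), $D$ is the random count $j$, which is assumed to diverge; divergence in probability is enough.\footnote{The number of units withdrawn at time $T$ is $n-j-\sum_{i\le j}R_i$, as in their Subsection 3.1.2. We take the expression $n-m-\sum_{i\le j}R_i$ in their Subsection 3.5 to be a misprint for it.} Their further assumptions, including $c/m\le(1+R_i)/n\le C/m$, are not needed.
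\end{remark}

\subsection{Asymptotic Normality of $\hat\alpha$ Under Equal Removals}\label{sec33}

Theorem 2 of \citet{konar} concerns plans that withdraw the same number of units at every failure. It is well known that such a plan is equivalent to a complete sample of minima \citep[see][]{bc}. The result therefore reduces to the classical calculation for complete Weibull samples, which we give in full.

\begin{theorem}[Asymptotic Normality]\label{normal}
Let $\tau=\infty$ and $r_1=\dots=r_m=R$, so that $n=m(R+1)$, where $R$ may depend on $n$. Put $\mathcal I=\pi^2/(6\alpha_0^2)$. If $m\to\infty$, then $\sqrt m\,(\hat\alpha-\alpha_0)\xrightarrow{d}N(0,\mathcal I^{-1})$. If also $m/n\to\rho\in(0,1]$, then
\[
\sqrt n\,(\hat\alpha-\alpha_0)\xrightarrow{d}N\big(0,\ \rho^{-1}\mathcal I^{-1}\big).
\]
\end{theorem}

\begin{proof}
Here $n_i=(R+1)(m-i+1)$, so $K=m!\,(R+1)^m$. By \eqref{density}, the numbers $(R+1)\theta_0x_i^{\alpha_0}$ are distributed as the order statistics of independent standard exponential variables $Z_1,\dots,Z_m$. Let $W_i=\log Z_i+\gamma$, where $\gamma$ is Euler's constant, and let a bar denote an average over $i\le m$. Then $\hat b=\hat\alpha/\alpha_0$ is the root of
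\[
G(b):=\frac{\alpha_0}{m}f(b\alpha_0)=\frac1b+\overline W-\frac{\overline{Z^bW}}{\overline{Z^b}} .
\]
The centered Gumbel variable $W$ has $\EE W=0$ and $\EE W^2=\sigma^2:=\pi^2/6$. Integration by parts gives $\EE[Z^hW^l]=h\,\EE[Z^{h-1}W^l]+l\,\EE[Z^{h-1}W^{l-1}]$ for integers $h,l\ge1$. Hence
\[
\EE[ZW]=1,\quad\EE[ZW^2]=\sigma^2,\quad\EE[Z^2W]=3,\quad\EE[Z^2W^2]=2\sigma^2+2 .
\]
Now $G(1)=\overline W+\overline{Z(1-W)}/\overline Z$, where $\overline Z\xrightarrow{p}1$. Both $W$ and $Z(1-W)$ have mean zero, and their sum has variance $\sigma^2+2(1-\sigma^2)+(2\sigma^2-2)=\sigma^2$. The central limit theorem and Slutsky's lemma give $\sqrt m\,G(1)\xrightarrow{d}N(0,\sigma^2)$.

By the mean value theorem, $\hat b-1=-G(1)/G'(\tilde b)$ for some $\tilde b$ between $1$ and $\hat b$, and $\tilde b\xrightarrow{p}1$ by Theorem \ref{main}. For $0<b<2$ we have $|Z^b-Z|\le|b-1|(1+Z^2)|\log Z|$. This bound and the law of large numbers show that $\overline{Z^{\tilde b}W^l}\xrightarrow{p}\EE[ZW^l]$ for $l=0,1,2$. Therefore
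\[
-G'(\tilde b)=\frac1{\tilde b^2}+\frac{\overline{Z^{\tilde b}W^2}}{\overline{Z^{\tilde b}}}-\Bigg(\frac{\overline{Z^{\tilde b}W}}{\overline{Z^{\tilde b}}}\Bigg)^2\xrightarrow{p}1+\sigma^2-1=\sigma^2 .
\]
Thus $\sqrt m\,(\hat b-1)\xrightarrow{d}N(0,\sigma^{-2})$, which gives both assertions.
\end{proof}

\begin{remark}
The quantity $\mathcal I_\alpha$ of \citet{konar} equals $\alpha_0^{-2}\{1+\EE[ZW^2]-(\EE[ZW])^2\}=\mathcal I$. Their stated variance $\rho\,\mathcal I_\alpha^{-1}$ is therefore correct only when $\rho=1$; for $R=1$ it is too small by a factor of four. The case $R=1$ also shows that the weighted empirical measure in the proof of their Theorem 1 need not converge to the lifetime distribution, as is asserted there. Its limit is the Weibull distribution with scale $2^{-1/\alpha_0}\lambda_0$. The statement of that theorem is nevertheless true, by Theorem \ref{main}.
\end{remark}

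\section{Estimating the Scale Parameter and the Stress Coefficients}\label{sec4}

The scale estimator is a random function of $\hat\alpha$, so its consistency needs a short separate argument.

\begin{corollary}\label{scale}
If $D\xrightarrow{p}\infty$ and $n/D$ is bounded in probability, then $\hat\lambda\xrightarrow{p}\lambda_0$.
\end{corollary}

\begin{proof}
Changing the unit of time leaves $\hat\alpha$ and $\hat\lambda/\lambda_0$ unchanged, so assume $\lambda_0=\theta_0=1$. Fix $s>0$ with $s\ne1$. On the event that $D\ge k\geq1$ and $s$ lies between $1$ and $S(\alpha_0)/D$, formula \eqref{density} gives
\[
\frac{p_{\alpha_0,1}}{p_{\alpha_0,1/s}}=s^De^{(1/s-1)S(\alpha_0)}\le(se^{1-s})^D\le(se^{1-s})^k .
\]
This event therefore has probability at most $(se^{1-s})^k$. Since $se^{1-s}<1$, it follows that $S(\alpha_0)/D\xrightarrow{p}1$.

There is a constant $C$ such that $t^\alpha|\log t|\le C(1+t^{2\alpha_0})$ for all $t>0$ and $|\alpha-\alpha_0|\le\alpha_0/2$. Recall that $t_l\le X_l$. By Theorem \ref{main}, with probability tending to one,
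\[
\frac{|S(\hat\alpha)-S(\alpha_0)|}{D}\le C\,|\hat\alpha-\alpha_0|\cdot\frac nD\cdot\frac1n\sum_{l=1}^n\big(1+X_l^{2\alpha_0}\big).
\]
The last two factors are bounded in probability, so the right side tends to zero in probability. Hence $\hat\lambda^{\hat\alpha}=S(\hat\alpha)/D\xrightarrow{p}1$, and so $\hat\lambda\xrightarrow{p}1$.
\end{proof}

In the model of \citet{konar}, each of $\alpha$ and $\lambda$ is an affine function of reciprocal temperature and log voltage. The coefficients are estimated by least squares from the ML estimates at the different stress levels. For a fixed finite design of full column rank, least squares is a fixed linear map that sends the true parameter values to the true coefficients. All six estimated coefficients are thus consistent whenever the assumptions of Corollary \ref{scale} hold at each level.

\section{Concluding Remarks}\label{sec5}

The consistency of the Weibull shape estimator rests on two facts that no censoring plan alters: the likelihood has the form \eqref{density}, and the first failure is the minimum of all $n$ lifetimes. The factor $\alpha^D$ in the likelihood supplies the curvature that forces consistency, and the withdrawals contribute only a further concave term to $\log q$. For this reason PHC and APHC, and their two cases, need no separate treatment. Asymptotic normality has been proved here only for equal removals, which is the setting considered by \citet{konar}.

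\begin{thebibliography}{99}

\bibitem[Balakrishnan and Cramer(2014)]{bc}
Balakrishnan, N. and Cramer, E. (2014). \emph{The Art of Progressive Censoring}. Birkh\"auser, New York.

\bibitem[Balakrishnan and Kateri(2008)]{bk}
Balakrishnan, N. and Kateri, M. (2008). On the maximum likelihood estimation of parameters of Weibull distribution based on complete and censored data. \emph{Statistics \& Probability Letters}, 78, 2971--2975.

\bibitem[Bar-Lev(2004)]{barlev}
Bar-Lev, S. K. (2004). Likelihood-based inference for the shape parameter of a two-parameter Weibull distribution. \emph{Lifetime Data Analysis}, 10, 293--308.

\bibitem[Borgan(1984)]{borgan}
Borgan, \O. (1984). Maximum likelihood estimation in parametric counting process models, with applications to censored failure time data. \emph{Scandinavian Journal of Statistics}, 11, 1--16.

\bibitem[Chen(2014)]{chen}
Chen, X. (2014). Concentration inequalities from likelihood ratio method. arXiv:1409.6276.

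\bibitem[Cohen(1965)]{cohen}
Cohen, A. C. (1965). Maximum likelihood estimation in the Weibull distribution based on complete and on censored samples. \emph{Technometrics}, 7, 579--588.

\bibitem[Hoadley(1971)]{hoadley}
Hoadley, B. (1971). Asymptotic properties of maximum likelihood estimators for the independent not identically distributed case. \emph{Annals of Mathematical Statistics}, 42, 1977--1991.

\bibitem[Konar et~al.(2026)]{konar}
Konar, R., Jat, R., Joshi, N. and Sengupta, R. N. (2026). Likelihood-based regression for Weibull accelerated life testing model under censored data. arXiv:2601.06890.

\bibitem[Kundu and Joarder(2006)]{kj}
Kundu, D. and Joarder, A. (2006). Analysis of Type-II progressively hybrid censored data. \emph{Computational Statistics \& Data Analysis}, 50, 2509--2528.

\bibitem[Lai(1976)]{lai}
Lai, T. L. (1976). On confidence sequences. \emph{Annals of Statistics}, 4, 265--280.

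\bibitem[Lin and Balakrishnan(2011)]{lb}
Lin, C.-T. and Balakrishnan, N. (2011). Asymptotic properties of maximum likelihood estimators based on progressive Type-II censoring. \emph{Metrika}, 74, 349--360.

\bibitem[Ng et~al.(2009)]{ng}
Ng, H. K. T., Kundu, D. and Chan, P. S. (2009). Statistical analysis of exponential lifetimes under an adaptive Type-II progressive censoring scheme. \emph{Naval Research Logistics}, 56, 687--698.

\bibitem[Pinelis(2016)]{pinelis}
Pinelis, I. (2016). Optimal-order bounds on the rate of convergence to normality for maximum likelihood estimators. arXiv:1601.02177.

\bibitem[Robbins(1970)]{robbins}
Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41, 1397--1409.

\bibitem[Wang and Ramdas(2023)]{wr}
Wang, H. and Ramdas, A. (2023). The extended Ville's inequality for nonintegrable nonnegative supermartingales. arXiv:2304.01163.

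\end{thebibliography}
\end{document}
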